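# CORE SETS FOR THE WEIGHTED MINIMAX LOCATION PROBLEM WITH SEVERAL FACILITIES AND SET-UP COSTS

Claude

*Autonomous unpublished manuscript*

**Abstract** — *In Drezner's minimax problem, k facilities are placed in n-dimensional Euclidean space, and each demand point pays a positively weighted sum of its distances to them plus a nonnegative set-up cost. We ask how many demand points are needed, in the worst case, to determine the optimal value within a factor 1 − ε. We determine the square root of this number, divided by √k, within an additive constant for all n, k and ε. In unrestricted dimension the number is (1 + O(√ε)) k/(2ε), uniformly in k. For ε = 0 it is exactly nk + 1. If the weights of each facility may differ only by a fixed factor greater than one, the number in unrestricted dimension is of order min{k + 1/ε, 1/ε²}.*

Keywords: Facility location, minimax, core set, Helly-type theorem.

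**Résumé** — *On place k services dans l'espace euclidien de dimension n, avec des poids strictement positifs et des coûts de mise en route positifs ou nuls. Combien de points de demande faut-il, dans le pire des cas, pour déterminer la valeur minimax à un facteur 1 − ε près ? En dimension non bornée, il en faut (1 + O(√ε)) k/(2ε), uniformément en k. Nous traitons aussi la dimension fixée et les poids de rapport borné.*

## INTRODUCTION

There are $m$ demand points in $R^n$, not necessarily at distinct sites, and each of them uses all of $k$ new facilities. Let

$P_i$ be the site of demand point $i$;

$X=(X_1,\ldots,X_k)$ be the sites of the facilities;

$w_{ij}>0$ be the weight that demand point $i$ gives to facility $j$;

$g_i\ge 0$ be the set-up cost of demand point $i$;

$F_i(X)=\sum_j w_{ij}\|X_j-P_i\|+g_i$, where the norm is Euclidean.

For a nonempty set $S$ of demand points define

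$$F^*(S)=\min_X\ \max_{i\in S}F_i(X).\tag{1}$$

Drezner [10] introduced problem (1) with $S$ the set of all demand points. We denote its value by $F^*$. Some $nk+1$ or fewer demand points already have the value $F^*$ [8], and the exchange algorithm [9, 10] searches among sets of this size. We ask how many points are needed when a relative error is allowed.

For $0<\rho\le1$, call $S$ a *$\rho$-core set* if $F^*(S)\ge\rho F^*$. Let $h(n,k,\rho)$ be the least number such that every problem with $k$ facilities in $R^n$ has a $\rho$-core set of at most that size. In the hospital and ambulance model of [10], a core set is a short list of patients who by themselves show that an optimal plan cannot be improved by much. Throughout the paper

$$\varepsilon=1-\rho,\qquad \sigma=\sqrt{1-\rho^2},\qquad \eta=\frac{n+1}{1+n\sigma^2}.$$

The number $\eta$ lies in $(1,n+1]$ and is of order $\min\{n,1/\varepsilon\}$.

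Core sets for one facility with equal weights were developed in [2, 3]. Brandenberg and König [6] obtained their sharp size, for the definition used here, from Henk's extension [11] of Jung's theorem. Kumar and Yıldırım [12] construct core sets for one facility with unequal weights, with a size bound that depends on the ratio of the weights. We know of no study of the question for problem (1) with $k\ge2$. The Helly theorem without dimension [1], applied after scaling each facility by its largest weight, gives $O(k^2/\varepsilon^2)$.

For one facility the answer is $\lceil\eta\rceil$. Our main result (Theorem 4) is that, for all $n$, $k$ and $\rho$,

$$\left|\sqrt{h(n,k,\rho)/k}-\sqrt\eta\,\right|\le5.\tag{2}$$

Thus, when $\eta$ is large, $k$ facilities need asymptotically $k$ times as many demand points as one facility. No logarithm or constant factor is lost, although the weights may couple the facilities arbitrarily. Since $\sup_n\eta=1/(2\varepsilon-\varepsilon^2)$, it follows that

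$$\sup_n h(n,k,1-\varepsilon)=\bigl(1+O(\sqrt\varepsilon)\bigr)\frac{k}{2\varepsilon}$$

uniformly in $k$. We also show that $h(n,k,1)=nk+1$, and that $h$ is of order $1+\rho k\eta$ over the whole range of the parameters. The last section treats weights of bounded ratio.

## A ROUNDING THEOREM

The following theorem is used to discard demand points. It rounds most coordinates of a vector to 0 or 1 while preserving given linear equations. It also keeps each of $k$ squared errors close to the mean that independent random rounding would give.

The method is adapted from earlier work. The use of spare dimensions and of the terms $x_i(1-x_i)$ comes from Bansal [4] and Bansal and Garg [5], and the exponential weights come from Levy, Ramadas and Rothvoss [13]. We need a form in which the factor $\beta$ can be close to 1 for all $k$ errors at once.

THEOREM 1: *Let $p\in[0,1]^N$, let $A$ be a $q\times N$ matrix, and let $v_{ij}$ ($i\le N$, $j\le k$) be vectors in a Euclidean space. For every $\beta>1$ and $\zeta>0$ there is an $x\in[0,1]^N$ such that $Ax=Ap$, at most $(q+k)\beta/(\beta-1)$ coordinates of $x$ lie strictly between 0 and 1, and for every $j$*

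$$\Bigl\|\sum_i(x_i-p_i)v_{ij}\Bigr\|^2\le\beta\sum_ip_i(1-p_i)\|v_{ij}\|^2+\zeta.\tag{3}$$

Proof: Define

$$Q_j(x)=\Bigl\|\sum_i(x_i-p_i)v_{ij}\Bigr\|^2+\beta\sum_i\bigl[x_i(1-x_i)-p_i(1-p_i)\bigr]\|v_{ij}\|^2.$$

Then $Q_j(p)=0$, and $Q_j(x)\le\zeta$ implies (3). The quadratic part of $Q_j$ is

$$R_j(z)=\Bigl\|\sum_iz_iv_{ij}\Bigr\|^2-\beta\sum_iz_i^2\|v_{ij}\|^2 .$$

Let $L=1+\beta\max_j\sum_i\|v_{ij}\|^2$, so that $|R_j(z)|\le L$ for unit vectors $z$. Put $\gamma=2k/\zeta$ and $t_0=\zeta/(L\sqrt{2kN})$.

*The rounding algorithm*

1. Set $x=p$.

2. Let $J=\{i:0<x_i<1\}$. If $|J|\le(q+k)\beta/(\beta-1)$, stop.

3. Let $\pi_j$ be proportional to $\exp(\gamma Q_j(x))$, with sum 1. Let $Z$ be the space of vectors $z$ that vanish outside $J$ and satisfy $Az=0$ and $\langle\nabla Q_j(x),z\rangle=0$ for all $j$. Find a unit vector $z\in Z$ with $\sum_j\pi_jR_j(z)\le0$. Choose its sign so that $\langle x,z\rangle\ge0$.

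4. Replace $x$ by $x+tz$, where $t$ is the largest number in $(0,t_0]$ for which $x+tz\in[0,1]^N$. Go to step 2.

Suppose that step 3 fails. Let $G$ be the matrix, indexed by $J$, of the form $\sum_j\pi_j\|\sum_iz_iv_{ij}\|^2$. Then $z^TGz>\beta\sum_iG_{ii}z_i^2$ for all nonzero $z\in Z$. By compactness there are numbers $\omega_i>G_{ii}$ with $z^TGz\ge\beta\sum_i\omega_iz_i^2$ on $Z$. The positive semidefinite matrix $(G_{il}/\sqrt{\omega_i\omega_l})$ therefore has at least $\dim Z\ge|J|-q-k$ eigenvalues that are at least $\beta$. Its trace is at most $|J|$. Hence $\beta(|J|-q-k)\le|J|$, and the algorithm would have stopped in step 2. So $z$ exists, and an eigenvector computation on $Z$ finds it.

Each iteration increases $\|x\|^2$ by at least $t^2$, so the sum of all the $t^2$ is at most $N$. An iteration with $t<t_0$ removes an index from $J$ permanently. The algorithm therefore stops after at most

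$$N+2kL^2N^2/\zeta^2\tag{4}$$

iterations.

Finally, let $\Phi(x)=\gamma^{-1}\ln\sum_j\exp(\gamma Q_j(x))$. Initially $\Phi=\gamma^{-1}\ln k\le\zeta/2$. An iteration adds $t^2R_j(z)$ to $Q_j$. By Hoeffding's lemma,

$$\sum_j\pi_j\exp\bigl(\gamma t^2R_j(z)\bigr)\le\exp(\gamma^2t^4L^2/2).$$

The total increase of $\Phi$ is thus at most $\gamma t_0^2L^2N/2=\zeta/2$. At the end $Q_j(x)\le\Phi(x)\le\zeta$ for every $j$.

Q.E.D.

## OPTIMALITY CONDITIONS AND THE SINGLE FACILITY PROBLEM

Given $X^*$, write $d_{ij}=\|P_i-X_j^*\|$. The subgradient condition for a maximum of convex functions, together with Carathéodory's theorem, gives the following standard criterion. The vector $X^*$ is optimal if and only if there are

- a set $I$ of $N\le nk+1$ demand points at which $F_i(X^*)$ is maximal,
- multipliers $\lambda_i>0$ ($i\in I$) with sum 1, and
- vectors $u_{ij}$ with $\|u_{ij}\|\le1$ and $P_i-X_j^*=d_{ij}u_{ij}$,

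such that

$$\sum_{i\in I}\lambda_iw_{ij}u_{ij}=0\qquad\text{for } j=1,\ldots,k.\tag{5}$$

Fix such data, and note that $F^*(I)=F^*$. Unless another range is indicated, sums over demand points are over $I$. Put

$$W_j=\sum_i\lambda_iw_{ij},\qquad a_{ij}=\lambda_iw_{ij}/W_j .$$

Then $\sum_ia_{ij}=1$ and $\sum_ia_{ij}u_{ij}=0$.

Write any site of facility $j$ as $X_j=X_j^*+ry$, with $r\ge0$ and $\|y\|=1$. With $c=\langle u_{ij},y\rangle$ we have

$$\|X_j-P_i\|^2=d_{ij}^2-2d_{ij}rc+r^2=(d_{ij}-rc)^2+r^2(1-c^2).\tag{6}$$

This also holds when $d_{ij}=0$.

We claim no novelty for the next theorem, which serves as the standard of comparison. For equal weights see [6, 11]. Questions on expanding families of balls are surveyed in [7]. The first step of the proof is a dimension-dependent approximate Carathéodory theorem, for which see [17].

THEOREM 2: $h(n,1,\rho)=\lceil\eta\rceil$.

Proof: Omit the index $j$, and let $b_s=(n+1)(s-1)/(ns)$. Then $b_s\ge\rho^2$ if and only if $s\ge\eta$.

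We claim that for $s=n+1,n,\ldots,2$ some convex combination $z$ of at most $s$ of the $u_i$ satisfies $1-\|z\|^2\ge b_s$. For $s=n+1$ take $z=0$. To pass from $s\ge3$ to $s-1$, let $z$ be the point nearest the origin in the convex hull of the chosen vectors. If fewer than $s$ of its coefficients are positive, keep $z$. Otherwise $z$ is orthogonal to $u_i-z$ for each chosen $i$, and $\|u_i-z\|^2\le1-\|z\|^2$. Deleting a vector $u_i$ with coefficient $c\le1/s$ gives $z'=z-\frac{c}{1-c}(u_i-z)$, and

$$1-\|z'\|^2\ge\bigl(1-\|z\|^2\bigr)\bigl(1-(s-1)^{-2}\bigr)\ge b_{s-1}.$$

This proves the claim.

For $s=\lceil\eta\rceil$ we obtain $\|z\|\le\sigma$. For each unit vector $y$, some chosen $i$ then has $\langle u_i,y\rangle\le\sigma$. For this $i$, (6) gives $\|X-P_i\|\ge\rho d_i$, and so $F_i(X)\ge\rho F^*$.

Conversely, take the vertices of a regular simplex of circumradius 1, with unit weights and no set-up costs. Any $s$ of them have the value $\sqrt{b_s}$.

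Q.E.D.

## THE CONSTRUCTION OF A CORE SET

In this section $\rho<1$ and $T=\rho/\sigma$. We replace the multipliers $\lambda_i$ by $\xi_i\lambda_i$, with most of the $\xi_i$ equal to zero. This disturbs the balance (5) of every facility, and we must bound what the facilities can gain by moving. The first lemma gives a sufficient condition in which the distances $d_{ij}$ do not appear. Let

$$\varphi(c)=1-c^2-Tc .$$

LEMMA 1: *Let $\xi_i\ge0$, not all zero. Suppose that for every $j$ and every unit vector $y$*

$$\sum_i\xi_ia_{ij}\,\varphi(\langle u_{ij},y\rangle)\ge0.\tag{7}$$

*Then $\{i:\xi_i>0\}$ is a $\rho$-core set.*

Proof: By (6) and the Cauchy–Schwarz inequality,

$$\|X_j-P_i\|\ge\rho(d_{ij}-rc)+\sigma r\sqrt{1-c^2}\ge\rho d_{ij}+\sigma r\varphi(c).$$

Multiply by $\xi_i\lambda_iw_{ij}$ and sum over $i$ and $j$. By (7), and since $g_i\ge0$, every $X$ satisfies

$$\sum_i\xi_i\lambda_iF_i(X)\ge\sum_i\xi_i\lambda_i\Bigl(\rho\sum_jw_{ij}d_{ij}+g_i\Bigr)\ge\rho F^*\sum_i\xi_i\lambda_i .$$

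Q.E.D.

If the vectors $u_{ij}$ of a facility lie close to a line, condition (7) tolerates almost no imbalance along that line. The next lemma shows that six exact equations per facility remove this difficulty in every dimension.

LEMMA 2: *There are vectors $C_{ij}\in R^6$, and vectors $B_{ij}$ in a Euclidean space with $\sum_ia_{ij}\|B_{ij}\|^2\le1$ for each $j$, which have the following property. If $\xi_i\ge0$ and for every $j$*

$$\sum_i(\xi_i-1)a_{ij}C_{ij}=0,\qquad\Bigl\|\sum_i(\xi_i-1)a_{ij}B_{ij}\Bigr\|\le\frac1{T+2},\tag{8}$$

*then $\{i:\xi_i>0\}$ is a $\rho$-core set.*

Proof: Fix $j$ and omit it from the notation. If $n=1$, regard the line as lying in a plane. The matrix $M=\sum_ia_iu_iu_i^T$ is positive semidefinite with trace at most 1. Let $\mu_1\ge\mu_2$ be its two largest eigenvalues, and let $V$ be the plane spanned by corresponding orthogonal eigenvectors. Write every vector as $y=y'+y''$, with $y'\in V$ and $y''\perp V$. Then

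$$\tau:=\sum_ia_i\|u_i''\|^2\le1-\mu_1-\mu_2\le(1-\mu_1)(1-\mu_2).$$

For a unit vector $y$, the number $1-y^TMy$ is at least $1-\mu_1$ and at least $(1-\mu_2)\|y''\|^2$. It is therefore at least their geometric mean. Since $\sum_ia_iu_i=0$, we get

$$\sum_ia_i\,\varphi(\langle u_i,y\rangle)=1-y^TMy\ge\sqrt\tau\,\|y''\|.\tag{9}$$

We show that inserting the factors $\xi_i$ changes this sum by at most $\sqrt\tau\,\|y''\|$. Expanding $\varphi$ gives

$$\varphi(\langle u_i,y\rangle)=\varphi(\langle u_i',y'\rangle)-\bigl(T+\langle u_i,y+y'\rangle\bigr)\langle u_i'',y''\rangle.\tag{10}$$

Let $C_i$ list the six monomials of degree at most two in the two coordinates of $u_i'$. By the equations in (8), the first term of (10) contributes no change. The constant monomial also gives $\sum_i\xi_ia_i=1$, so the $\xi_i$ are not all zero.

If $\tau=0$, the second term of (10) vanishes, and we take $B_i=0$. Otherwise define the tensor products

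$$B_i=\frac{(\sqrt T,\ \sqrt2\,u_i)\otimes u_i''}{\sqrt{\tau(T+2)}},\qquad Y=\Bigl(\sqrt T,\ \frac{y+y'}{\sqrt2}\Bigr)\otimes y''.$$

Then $\sum_ia_i\|B_i\|^2\le1$ and $\|Y\|\le\sqrt{T+2}\,\|y''\|$. The product subtracted in (10) equals $\sqrt{\tau(T+2)}\,\langle B_i,Y\rangle$. By the inequality in (8), it contributes a change of at most $\sqrt\tau\,\|y''\|$ in absolute value.

Together with (9) this proves (7), and Lemma 1 applies.

Q.E.D.

THEOREM 3: *For $k\ge2$ and $\rho<1$, every problem has a $\rho$-core set of at most $k(\sqrt\eta+5)^2$ points. Given the data in (5), the rounding algorithm finds one, in real arithmetic, in a number of iterations polynomial in $n$, $k$ and $1/\varepsilon$.*

Proof: Let $E_i=\max_ja_{ij}$ and $\kappa=\sum_iE_i$, so that $1\le\kappa\le k$. Put

$$D=T+2.1,\qquad K=\Bigl(\frac1{\kappa D^2}+\frac1N\Bigr)^{-1},\qquad\beta=1+\sqrt{\frac{7k+1}K},$$

$$p_i=\max\Bigl\{\frac{\beta D^2E_i}{1+\beta D^2E_i},\ \frac1N\Bigr\},\qquad\zeta=\frac1{(T+2)^2}-\frac1{D^2}.$$

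Apply Theorem 1 with $v_{ij}=a_{ij}B_{ij}/p_i$. Use the $q=6k+1$ equations that preserve $\sum_ix_i$ and the $k$ vectors $\sum_ix_ia_{ij}C_{ij}/p_i$. Set $\xi_i=x_i/p_i$.

The equations in (8) hold by construction. Since $1/p_i-1\le1/(\beta D^2E_i)$, inequality (3) gives

$$\Bigl\|\sum_i(\xi_i-1)a_{ij}B_{ij}\Bigr\|^2\le\frac1{D^2}\sum_i\frac{a_{ij}^2}{E_i}\|B_{ij}\|^2+\zeta\le\frac1{(T+2)^2}.$$

By Lemma 2, $S=\{i:x_i>0\}$ is a $\rho$-core set.

The number of coordinates equal to 1 is at most $\sum_ix_i=\sum_ip_i$. By the concavity of $t/(1+t)$,

$$\sum_ip_i\le1+\frac{\beta D^2\kappa}{1+\beta D^2\kappa/N}\le1+\beta K .$$

Adding the fractional coordinates, we obtain

$$|S|\le1+\beta K+\frac{(7k+1)\beta}{\beta-1}=1+\bigl(\sqrt K+\sqrt{7k+1}\bigr)^2\le\bigl(\sqrt K+\sqrt{7k+2}\bigr)^2.\tag{11}$$

Up to this point the argument holds for every $k\ge1$.

Let $\psi(t)=(t^{-2}+(n+1)^{-1})^{-1/2}$. Since $\kappa\le k$ and $N\le(n+1)k$, we have $\sqrt{K/k}\le\psi(D)$. Since $\psi'(t)=(\psi(t)/t)^3\le1$, we have $\psi(D)\le\psi(T)+2.1$. Also

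$$\frac1\eta\le\sigma^2+\frac1{n+1}\le\frac1{T^2}+\frac1{n+1},$$

so $\psi(T)\le\sqrt\eta$. For $k\ge2$ we have $7k+2\le8k$, and (11) yields

$$\sqrt{|S|/k}\le\sqrt\eta+2.1+\sqrt8<\sqrt\eta+5 .$$

For the number of iterations, note that $K\ge1/2$, $L\le1+\beta N^2$, $1/\zeta\le5D^3$ and $T^2\le1/\varepsilon$. The bound (4) is therefore polynomial.

Q.E.D.

## THE SIZE OF CORE SETS

Zero weights may be used in examples for lower bounds. Replacing them by a small positive number does not decrease $F^*$, and it increases each of the finitely many values $F^*(S)$ by an arbitrarily small amount. All strict inequalities $F^*(S)<\rho F^*$ are preserved.

In the following example each facility has its own group of demand points, and one further point links the facilities. Let $e_1,\ldots,e_n$ be the standard basis and $e=(e_1+\cdots+e_n)/\sqrt n$. For a parameter $0<R\le1$ put

$$\alpha=\sqrt{1-R^2+R^2/n},\qquad U_l=R\,(e_l-e/\sqrt n)-\alpha e\quad(l=1,\ldots,n).$$

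The $U_l$ are unit vectors. Group $j$ consists of $n$ demand points at $U_1,\ldots,U_n$, with weight 1 for facility $j$ and weight 0 for the others. The linking point is $P_0=(3-\alpha)e$, with weight $1/(k(3-\alpha))$ for every facility. There are no set-up costs.

LEMMA 3: *In this example $F^*=1$, and every proper subset has a smaller value.*

Proof: At $X=0$ all costs equal 1 and are differentiable. Let $\lambda_0$ and $\lambda_{jl}$ be nonnegative multipliers with sum 1. The balance equation of facility $j$ is

$$\frac{\lambda_0}{k(3-\alpha)}\,e+\sum_l\lambda_{jl}U_l=0 .$$

Its component orthogonal to $e$ says that $\lambda_{jl}$ does not depend on $l$. Its component along $e$ then says that $n\alpha\lambda_{jl}=\lambda_0/(k(3-\alpha))$. So the multipliers exist, are unique, and are all positive. In particular $F^*=1$.

If a proper subset had value 1, then $X=0$ would be optimal for it. There would then be multipliers supported on that subset, a contradiction.

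Q.E.D.

LEMMA 4: *If $\alpha\le1/4$, every set $S$ of at most $k(1/\alpha-3)^2$ points of the example has $F^*(S)\le R$.*

Proof: Let $S$ contain $t_j$ points of group $j$. If $t_j=0$, put $X_j=P_0$. If $t_j=t\ge1$, let $X_j$ be the centroid of these $t$ points plus $(R/\sqrt t)e$. Its squared distance to each of them is $R^2(1-1/t)+R^2/t=R^2$. Its squared distance to $P_0$ is

$$f(t)=R^2\Bigl(\frac1t-\frac1n\Bigr)+\Bigl(3-\frac R{\sqrt t}\Bigr)^2 .$$

For real $t\ge1$,

$$f'(t)=3Rt^{-3/2}-2R^2t^{-2}>0,\qquad f''(t)=-\tfrac92Rt^{-5/2}+4R^2t^{-3}<0 .$$

Extend $f$ to $[0,1]$ by its tangent at 1. It remains increasing and concave, and $f(0)>0$ because $f(1)\ge4$ and $f'(1)\le3$. By Jensen's inequality the cost of $P_0$ is at most $\sqrt{f(|S|/k)}/(3-\alpha)$.

Let $b=1-R^2\le\alpha^2$, and define $t^*$ by $R/\sqrt{t^*}=\alpha+3b$. Then

$$\sqrt{t^*}\ge\frac{1-\alpha^2}{\alpha(1+3\alpha)}\ge\frac1\alpha-3\ge1,$$

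so $|S|/k\le t^*$. Using $\alpha^2-R^2/n=b$ and $3-2\alpha-3b\ge2$, we find

$$f(t^*)=(3-\alpha)^2+b-6b(3-2\alpha-3b)\le(3-\alpha)^2-11b\le(3-\alpha)^2R^2 .$$

Hence the cost of $P_0$ is also at most $R$.

Q.E.D.

THEOREM 4: *For all $n,k\ge1$ and $0<\rho\le1$,*

$$\left|\sqrt{h(n,k,\rho)/k}-\sqrt\eta\,\right|\le5 .$$

*Moreover, $h(n,k,1)=nk+1$.*

Proof: The set $I$ shows that $h(n,k,1)\le nk+1$, and Lemma 3 gives equality. Since $\eta=n+1$ for $\rho=1$, this case is settled.

Let $\rho<1$. The upper bound follows from Theorems 2 and 3. For the lower bound we may assume $\eta>25$. Let $R$ increase to $\rho$ in the example. Then

$$\frac1{\alpha^2}\longrightarrow\frac n{1+(n-1)\sigma^2}\ge\frac{n\eta}{n+1}\ge\eta-1>24 .$$

Lemma 4 therefore applies to all $R<\rho$ close to $\rho$, and it gives $h>k(1/\alpha-3)^2$. In the limit, $\sqrt{h/k}\ge\sqrt{\eta-1}-3\ge\sqrt\eta-4$.

Q.E.D.

When $\rho$ is small, far fewer than $k$ points can suffice. This range is covered by an averaging argument.

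LEMMA 5: *For $2\le s\le N$, some set $S\subseteq I$ of $s$ points has $F^*(S)\ge\frac{s-1}{2(N-1)}F^*$.*

Proof: Put $c_{il}=\sum_jW_ja_{ij}a_{lj}\|P_i-P_l\|$. By (5), $X_j^*$ minimizes $\sum_ia_{ij}\|X_j-P_i\|$. Comparing it with $X_j=P_l$, and averaging over $l$ with weights $a_{lj}$, gives

$$2\sum_{i<l}c_{il}\ge\sum_{i,j}\lambda_iw_{ij}d_{ij}.$$

Let $G$ be the largest value of an $s$-point subset of $I$. For such a subset $S$, with optimal solution $X$, the triangle inequality $\|P_i-P_l\|\le\|X_j-P_i\|+\|X_j-P_l\|$ gives

$$G\sum_{i\in S}\lambda_i\ge\sum_{i\in S}\lambda_iF_i(X)\ge\sum_{i\in S}\lambda_ig_i+\sum_{i,l\in S,\ i<l}c_{il}.$$

Average over all such $S$ and divide by $s/N$. This yields

$$G\ge\sum_i\lambda_ig_i+\frac{s-1}{N-1}\sum_{i<l}c_{il}\ge\frac{s-1}{2(N-1)}F^* .$$

Q.E.D.

THEOREM 5: *For all $n,k\ge1$ and $0<\rho\le1$,*

$$\max\{2,\ \rho k\eta/200\}\le h(n,k,\rho)\le2+152\,\rho k\eta .$$

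Proof: For $\rho\ge1/4$, Theorem 4 gives $h\le36k\eta\le144\rho k\eta$.

For $\rho<1/4$, first take a $\frac12$-core set of at most $k(\sqrt{4/3}+5)^2\le38k$ points. Apply Lemma 5 to the problem on this set, with $s=1+\lceil152\rho k\rceil$. If $s>N$, use the set $I$ of that problem instead. In both cases we get a $\rho$-core set of the original problem with at most $s$ points.

For the lower bound, place one demand point at $e$ with all weights $1/k$. For each $j$, place one at $-e$ with weight 1 for facility $j$ and weight 0 for the others. There are no set-up costs, and $F^*=1$. A set of $s$ points has value at most $2(s-1)/k$: put at $-e$ the facilities whose own points are in the set, and put the others at $e$. Hence $h\ge1+\rho k/2$.

This gives $h\ge2$, and it gives $h\ge\rho k\eta/200$ when $\eta\le100$. For $\eta>100$, Theorem 4 gives $h\ge k\eta/4$.

Q.E.D.

## A DISCUSSION ON THE WEIGHTS

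The examples above use very unequal weights. For $\Gamma>1$, let $h_\Gamma(k,\varepsilon)$ be the worst-case size of a smallest $(1-\varepsilon)$-core set, over all dimensions and all problems with

$$\max_iw_{ij}\le\Gamma\min_iw_{ij}\qquad\text{for every } j .$$

Under this restriction the product $k/\varepsilon$ becomes a sum, and for large $k$ the dependence on $k$ disappears.

We use a known fact on embeddings of Euclidean space in $\ell_1$ [16]; see also [14]. There is an absolute constant $c_0>0$ such that, whenever $q+1\le c_0k$, there are vectors $H_0,\ldots,H_q\in\{-1,1\}^k$ with

$$\Bigl\|\sum_{i=0}^qy_iH_i\Bigr\|_1\ge c_0k\,\|y\|\qquad\text{for all } y\in R^{q+1}.\tag{12}$$

After changing the signs of coordinates we may assume $H_0=(1,\ldots,1)$.

THEOREM 6: *Fix $\Gamma>1$. For all $k\ge1$ and $0<\varepsilon<1$, the ratio of $h_\Gamma(k,\varepsilon)$ to $\min\{k+1/\varepsilon,\ 1/\varepsilon^2\}$ lies between two positive constants that depend only on $\Gamma$.*

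Proof: *Upper bounds.* We have $a_{ij}\le\Gamma\lambda_i$, so $\kappa\le\Gamma$ and $K\le\Gamma D^2$. Inequality (11) gives $h_\Gamma=O(k+\Gamma/\varepsilon)$.

The bound independent of $k$ uses Maurey's sampling argument [15]. Draw $s$ demand points independently with probabilities $\lambda_i$. Let $S$ be the set drawn, and let $\sum'$ denote summation over the draws, with repetitions. Put

$$f_j(X_j)={\sum}'w_{ij}\|X_j-P_i\|,\qquad\theta_j=\Bigl\|{\sum}'w_{ij}u_{ij}\Bigr\|\Big/{\sum}'w_{ij}.$$

Let $b=\|X_j-X_j^*\|\sum'w_{ij}$. Identity (6) gives $f_j(X_j)\ge f_j(X_j^*)-\theta_jb$, and the triangle inequality gives $f_j(X_j)\ge b-f_j(X_j^*)$. Eliminating $b$, we obtain

$$f_j(X_j)\ge\frac{1-\theta_j}{1+\theta_j}f_j(X_j^*)\ge(1-2\theta_j)f_j(X_j^*).$$

Therefore

$$sF^*(S)\ge sF^*-2{\sum}'\sum_j\theta_jw_{ij}d_{ij}.$$

Condition on any one draw. By (5), the vectors $w_{ij}u_{ij}$ of the other draws are independent with mean zero. The conditional mean of $\|\sum'w_{ij}u_{ij}\|^2$ is thus at most $s\max_iw_{ij}^2$, and that of $\theta_j$ is at most $\Gamma/\sqrt s$. It follows that the mean of $F^*(S)$ is at least $(1-2\Gamma/\sqrt s)F^*$. Hence $h_\Gamma\le\lceil4\Gamma^2/\varepsilon^2\rceil$.

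*Lower bounds.* Take the regular simplex of Theorem 2 with all $w_{ij}=1$. By convexity the facilities may be moved to their centroid, so every value is $k$ times the value for one facility. Letting $n\to\infty$ gives $h_\Gamma\ge1/(2\varepsilon)$.

It remains to prove a bound of order $\min\{k,1/\varepsilon^2\}$. We may assume that $q=\lfloor c_0k\rfloor-1\ge4$, since otherwise $k$ is bounded. Let $\delta=(\Gamma-1)/(\Gamma+1)$. On a line, place points $1,\ldots,q$ at $-1$ and point 0 at $+1$. Give them the weight vectors and set-up costs

$$w_i=\frac{H_0+\delta H_i}k\quad(1\le i\le q),\qquad w_0=\frac1q\sum_{i=1}^qw_i,\qquad g_i=2-\sum_jw_{ij}>0 .$$

The weights satisfy the restriction. We may confine $X$ to $[-1,1]^k$. There $F_i(X)=2+\langle w_i,X\rangle$ for $i\ge1$, and $F_0(X)=2-\langle w_0,X\rangle$. Hence $F^*=2$.

Suppose there is a $(1-\varepsilon)$-core set of size $s\le q/4$. Enlarge it to a set $S$ consisting of point 0 and $s$ other points. By the minimax theorem there is a probability vector $\nu$ supported on $S$ with

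$$F^*(S)=2-\frac1k\Bigl\|\sum_{i=0}^qy_iH_i\Bigr\|_1,\qquad y_0=1-2\nu_0,\qquad y_i=\delta(\nu_i-\nu_0/q)\quad(i\ge1).$$

If $\nu_0\ge2/3$, then $|y_0|\ge1/3$. Otherwise the $y_i$ of the $s$ other points of $S$ have sum $\delta(1-\nu_0-\nu_0s/q)\ge\delta/6$. In both cases $\|y\|\ge\delta/(6\sqrt s)$. By (12), $2\varepsilon\ge c_0\delta/(6\sqrt s)$. Thus

$$h_\Gamma\ge\min\Bigl\{\frac q4,\ \Bigl(\frac{c_0\delta}{12\varepsilon}\Bigr)^2\Bigr\}.$$

The theorem follows, because the larger of $1/\varepsilon$ and $\min\{k,1/\varepsilon^2\}$ is at least half of $\min\{k+1/\varepsilon,1/\varepsilon^2\}$.

Q.E.D.

Two questions are left open. First, (2) identifies the leading constant only when $\eta$ is large. In the plane, for $k\ge2$ and $\rho<1$, we have determined only the order $1+\rho k$. Second, our core sets approximate the optimal value, and we do not claim that the sites optimal for a core set serve all the other demand points well. Core sets with that further property are called center-conform in [6]. We do not know whether problem (1) always has center-conform core sets of size $O(k/\varepsilon)$.
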